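# A Connecting Lemma and First-Order Certification of Bounded Stabilization Domains for Almost Every Smooth Invertible Discrete-Time System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grid-based certification of a domain of stabilization (DOS) must absorb an error of size $\varepsilon$ at every step of an unbounded horizon. We show that this typically costs a volume of order $\varepsilon$. The result holds for almost every smooth discrete-time system, in the sense of prevalence, in any state dimension and even with a single input, when the input set is a semialgebraic convex body. It applies to every locally stabilizable compact set and to every compact window on which the state Jacobian is invertible and in whose interior stabilizing trajectories remain after the first step. In particular, it covers all bounded DOSs of locally invertible systems. The main tool is a connecting lemma: under a second-order condition that almost every system satisfies on such windows, a single smooth perturbation of size $O(\varepsilon)$ joins the endpoints of all sufficiently long $\varepsilon$-chains by exact trajectories. Consequently, a grid of mesh $h$ gives certified inner and outer estimates whose volumes differ by $O(h)$, together with a controller on the inner estimate.

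## I. Introduction

The domain of stabilization (DOS) of an input-constrained system consists of the states that some admissible input drives asymptotically to a target set. Serry, Sivaranjani, and Liu [1] characterize the DOS of a discrete-time system by set-based value functions, approximate these functions by neural networks, and name certified estimation as the next goal. Hamilton et al. [2] add formal verification and, in an example with known DOS, certify about 61% of its area. Neither work bounds the part of the DOS that is lost in certification. This paper asks how small that part can be made at a given resolution.

The question is one of robustness. Grid and abstraction methods [3]–[5] replace the dynamics by dynamics with an error of size $\varepsilon$. The error acts against the controller in an inner estimate and in its favor in an outer estimate. The two estimates need not converge to the same set [6]. Even when they do, convergence can be slow. Without control, basin boundaries can be persistently fractal, and the uncertain volume then scales as a fractional power of $\varepsilon$ [7].

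Several positive results are known. In continuous time, under an inner-pair condition, control sets and chain control sets agree up to closure for all but countably many input ranges [8], [9]. This gives no rate. Rates for domains of attraction are obtained in [10] from quantitative robustness hypotheses. For systems actuated in every direction, there are finite-time perimeter estimates [11] and a persistence theorem for invariant sets that assumes normal hyperbolicity [12]. To our knowledge, no sharp infinite-horizon rate is available for typical underactuated systems. Two difficulties arise for them. The error acts in directions in which the input does not, and the boundary of the DOS may carry singular trajectories, along which a larger input set is of no help.

We establish two results for smooth systems whose input set is a semialgebraic convex body. Both are stated on a compact set where the state Jacobian is invertible.

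(i) *A connecting lemma with linear cost* (Theorems 4 and 7). For almost every system $f$, there is a smooth map $\xi$ such that $f+C\varepsilon\xi$ joins the endpoints of every sufficiently long $\varepsilon$-chain of $f$, for all small $\varepsilon$. Neither $\xi$ nor $C$ depends on the chain, its length, or $\varepsilon$.

(ii) *First-order certification* (Theorems 9 and 11). For almost every system, the inner and outer estimates differ by a volume $O(\varepsilon)$. This holds for every locally stabilizable compact set, provided that stabilizing trajectories remain inside the computational window, as they do when the window contains the closure of the DOS in its interior. Apart from trivial cases, the order is optimal (Lemma 10).

The proofs draw on several earlier ideas. Result (i) is a control counterpart of the $C^1$ connecting lemma for pseudo-orbits of diffeomorphisms [13]. Generic corank-one properties of singular trajectories are known in continuous time [14] and for constant inputs of semilinear discrete-time systems [15]. Second variations in discrete time are studied in [16]. Our uniqueness argument for costates is modeled on Mather's graph theorem [17]. The passage from (i) to (ii) combines monotonicity in a parameter, as in [8], with the almost-everywhere differentiation used by Struwe [18].

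Sections II and III give the notation and the problem. Section IV proves the connecting lemma, and Section V applies it to DOS estimation. Section VI contains examples, and Section VII closes with limitations and open questions.

## II. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball of the appropriate dimension, and $\operatorname{vol}$ for Lebesgue measure. The set of integers from $a$ to $b$ is $[a;b]$.

Let $\mathcal F:=C^\infty(\mathbb R^n\times\mathbb R^m,\mathbb R^n)$, where $n,m\ge1$, with the topology of locally uniform convergence of all derivatives. This is a separable Fréchet space.

A Borel subset of $\mathcal F$ is *shy* if some compactly supported Borel probability measure vanishes on all its translates. A property holds for *almost every* $f$ if it holds outside a shy set. We use three facts from [19]:

- Countable unions of shy sets are shy.
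- Shy sets have empty interior.
- A Borel set is shy if there is a finite-dimensional subspace, every translate of which meets the set in a Lebesgue null set.

We also use the open mapping theorem in its locally uniform form. If a $C^1$ map $E_0$ has surjective derivative at $v_0$, then there is $a>0$ such that
$$E(v+s\mathbb B)\supseteq E(v)+as\mathbb B \tag{1}$$
for all small $s\ge0$, all $v$ near $v_0$, and all $E$ that are $C^1$-close to $E_0$ near $v_0$.

## III. Problem Formulation

We study the system
$$x_{k+1}=f(x_k,u_k),\qquad u_k\in U, \tag{2}$$
with $f\in\mathcal F$. The set $U\subseteq\mathbb R^m$ is compact, convex, and semialgebraic, and it contains $\beta\mathbb B$ for some $\beta>0$. Boxes and ellipsoids centered at the origin are examples. Put $F(X):=f(X,U)$.

An *$\varepsilon$-chain* of length $k$ of a system $g\in\mathcal F$ consists of states $x_0,\dots,x_k$ and inputs $u_j\in U$ with
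$$\|x_{j+1}-g(x_j,u_j)\|\le\varepsilon,\qquad j\in[0;k-1].$$
It lies *in* a set if all its states do. A *trajectory* is a $0$-chain.

The DOS $\mathcal D_{\mathcal A}$ of a nonempty compact set $\mathcal A$ is the set of initial states of infinite trajectories of (2) with $\operatorname{dist}(x_k,\mathcal A)\to0$. The following condition is implied by the local $\ell_p$-stabilizability assumed in [1].

**Assumption 1 (Local stabilizability).** There are $r,p>0$ and numbers $\lambda_k\ge0$ with $\sum_k\lambda_k^p<\infty$ such that every point of $\mathcal A+r\mathbb B$ starts a trajectory with $\operatorname{dist}(x_k,\mathcal A)\le\lambda_k$ for all $k$.

A *target* is an open set $\mathcal B$ with $\mathcal A\subseteq\mathcal B\subseteq\mathcal A+\frac r2\mathbb B$. The DOS is exactly the set of states that can be steered into $\mathcal B$. We estimate it on a compact window $\mathbb X$.

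**Assumption 2 (Window).** The Jacobian $f_x$ is invertible on $\mathbb X\times U$, and
$$F(\mathbb X)\cap\overline{\mathcal D_{\mathcal A}}\subseteq\operatorname{int}\mathbb X. \tag{3}$$

Condition (3) holds if $\overline{\mathcal D_{\mathcal A}}\subseteq\operatorname{int}\mathbb X$, and also if $F(\mathbb X)\subseteq\operatorname{int}\mathbb X$.

The next definitions make sense for any $g\in\mathcal F$, compact $\mathbb X$, and bounded open $\mathcal B$. The *outer estimate* $D_g^+(\varepsilon)$ is the set of initial states of $\varepsilon$-chains of $g$ in $\mathbb X$ that end in $\mathcal B$. The *inner estimate* is $D_g^-(\varepsilon):=\bigcup_kS_k$, where
$$S_0:=\mathcal B,\qquad S_{k+1}:=S_k\cup\{x\mid \exists u\in U:\ g(x,u)+\varepsilon\mathbb B\subseteq S_k\}.$$
Thus $S_k$ consists of the states from which a controller can enforce a visit to $\mathcal B$ within $k$ steps against all additive disturbances of norm at most $\varepsilon$. We write $D_g:=D_g^-(0)$ and
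$$\Delta_g(\varepsilon):=\operatorname{vol}\big(D_g^+(\varepsilon)\setminus D_g^-(\varepsilon)\big).$$

**Lemma 1.** *The set of $(g,\varepsilon,x)$ with $x\in S_k$ is open in $\mathcal F\times[0,\infty)\times\mathbb R^n$. Hence a compact subset of $D_f$ lies in one $S_k$ for all $(g,\varepsilon)$ near $(f,0)$. Moreover, $\Delta_g(\varepsilon)$ is nondecreasing in $\varepsilon$ and Borel in $g$.*

*Proof.* Openness follows by induction, since $g(x,u)+\varepsilon\mathbb B$ is compact. Monotonicity is immediate.

For fixed $\varepsilon$, consider the pairs $(g,x)$ for which a chain in $\mathbb X$ of a given length leads from $x$ to a given compact subset of $\mathcal B$. They form a closed set. So $\{(g,x)\mid x\in D_g^+(\varepsilon)\}$ is a countable union of closed sets, and Fubini's theorem gives measurability. ∎

Under Assumptions 1 and 2,
$$D_f^-(\varepsilon)\cap\mathbb X\subseteq\mathcal D_{\mathcal A}\cap\mathbb X\subseteq D_f^+(\varepsilon).$$
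Our goal is to prove that $\Delta_f(\varepsilon)=O(\varepsilon)$ for almost every $f$.

## IV. The Connecting Lemma

The results of this section do not involve $\mathcal A$ or $\mathcal B$.

### A. Regular Trajectories and Folds

We identify a trajectory of length $k\ge1$ with $\theta=(x_0,\mathbf u)\in\mathbb R^n\times U^k$ and denote its final state under $g$ by $E_g(\theta)$. Along a trajectory of $f$, put
$$A_j:=f_x(x_j,u_j),\qquad B_j:=f_u(x_j,u_j).$$
The trajectory is *invertible* if all $A_j$ are. It is *regular* if $\partial_{\mathbf u}E_f$ is surjective, and *singular* otherwise.

An invertible trajectory is singular exactly when it has a *singular costate*, that is, nonzero row vectors $\psi_0,\dots,\psi_k$ with
$$\psi_j=\psi_{j+1}A_j,\qquad \psi_{j+1}B_j=0. \tag{4}$$
For an input variation $v\in\mathbb R^{mk}$, let $\delta_0=0$ and $\delta_{j+1}=A_j\delta_j+B_jv_j$. Then $\partial_{\mathbf u}E_f\,v=\delta_k$, and
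$$q_\psi(v):=\psi_k\,\partial^2_{\mathbf u}E_f(v,v)=\sum_{j=0}^{k-1}\psi_{j+1}D^2f(x_j,u_j)\big((\delta_j,v_j),(\delta_j,v_j)\big). \tag{5}$$

Let $T$ be the space of variations with $v_j=0$ whenever $u_j\in\partial U$, and let $T_0:=T\cap\ker\partial_{\mathbf u}E_f$. An invertible singular trajectory is a *fold* if $\partial_{\mathbf u}E_f$ has rank $n-1$ on $T$ and $q_\psi$ does not vanish identically on $T_0$.

The singular costate of a fold is unique up to a factor. We say that $\psi$ *orients* the fold if $q_\psi(v)>0$ for some $v\in T_0$. At least one of $\pm\psi$ does so.

**Lemma 2.** *The following hold for invertible trajectories.*

1. *A trajectory with a regular segment is regular. A singular trajectory with a fold segment is a fold, and a singular costate that orients the segment orients the trajectory.*
2. *If $\theta^0$ is a fold of $f$ oriented by $\psi$, then every $(g,\theta)$ near $(f,\theta^0)$ is either regular or a fold oriented by a costate near $\psi$.*

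*Proof.* The rank claims in 1) follow from invertibility of the $A_j$. Extend by zero a variation in the space $T_0$ of the segment. Then $\delta_j$ vanishes outside the segment, so (5) is unchanged.

For 2), interior inputs remain interior, and the rank on $T$ remains at least $n-1$. If the nearby trajectory is singular, this rank is exactly $n-1$. The singular costate and the kernel in $T$ then vary continuously. ∎

A fold reaches, to first order, every direction of an open half-space.

**Lemma 3.** *Let $\theta^0$ be a fold of $f$ from $x_0$ to $x_k$, oriented by $\psi$.*

1. *If $\psi_kw>0$, there is $c>0$ such that, for all $g$ near $f$ and all $\theta=(x,\mathbf u)$ near $\theta^0$,*
$$E_g(\theta)+s(w+c\mathbb B)\subseteq E_g(x,U^k),\qquad 0\le s\le c.$$
2. *If $\psi_0w<0$, there is $c>0$ such that every point of $x_0+s(w+c\mathbb B)$, $0\le s\le c$, is joined to $x_k$ by an invertible trajectory of $f$.*

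*Proof.* Normalize $\|\psi_k\|=1$, and let $\Pi$ be the orthogonal projection onto $\ker\psi_k$. Choose $v\in T_0$ with $q_\psi(v)=4b>0$. Choose also a subspace $T_1\subseteq T$ that $\partial_{\mathbf u}E_f$ maps isomorphically onto $\ker\psi_k$.

For small $\sigma\in T_1$ and $t\in\mathbb R$, the input $\mathbf u+\sigma+tv$ is admissible. Put
$$e(\sigma,t):=E_g(x,\mathbf u+\sigma+tv)-E_g(\theta).$$
The implicit function theorem solves $\Pi e(\sigma,t)=y$ for $\sigma=\sigma(y,t)$, uniformly for $(g,\theta)$ near $(f,\theta^0)$. Let $H(y,t):=\psi_ke(\sigma(y,t),t)$, so that $H(0,0)=0$. When $(g,\theta)=(f,\theta^0)$, we have at the origin
$$\partial_yH=0,\qquad \partial_t\sigma=0,\qquad \partial_t^2H=4b.$$

Fix $\mu>0$ with $\mu\|w\|<\psi_kw$. There is $\rho>0$ such that, for all $(g,\theta)$ near $(f,\theta^0)$ and $\|y\|,|t|\le\rho$, we have $\|\partial_yH\|\le\mu$ and $\partial_t^2H\ge2b$. Hence
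$$|H(y,0)|\le\mu\|y\|,\qquad \max_\pm H(y,\pm\rho)\ge H(y,0)+b\rho^2.$$
By the intermediate value theorem, $e$ attains every $z$ with
$$\|\Pi z\|\le\rho,\qquad \mu\|\Pi z\|\le\psi_kz\le b\rho^2-\mu\|\Pi z\|.$$
For small $c$, this region contains $s(w+c\mathbb B)$ for all $s\in[0,c]$. This proves 1).

For 2), define $G(\mathbf u)$ near the reference input by $E_f(G(\mathbf u),\mathbf u)=x_k$, with $G(\mathbf u)$ near $x_0$. Then
$$G'=-(\partial_xE_f)^{-1}\partial_{\mathbf u}E_f,\qquad -\psi_0G''(v,v)=q_\psi(v)>0.$$
The same argument applies to $G$ and $-\psi_0$. For small $\rho$, the trajectories it produces are close to $\theta^0$ and hence invertible. ∎

### B. Almost Every System Is Nondegenerate

We call $f$ *nondegenerate on a compact set $\mathbb X$* if $f_x$ is invertible on $\mathbb X\times U$ and, for some $N$, every trajectory of length $N$ in $\mathbb X$ is regular or a fold. By Lemma 2, the same then holds for longer trajectories.

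**Theorem 4.** *For almost every $f\in\mathcal F$, every invertible trajectory of length $N=6n^2$ is regular or a fold.*

*Proof.* By Lemma 2, the exceptional set is a countable union of closed sets, obtained by bounding $\|x_0\|$ from above and the $|\det A_j|$ from below. Let $\mathcal P$ be the space of polynomial maps of degree at most $3N-1$. We show that, for every $f$, the system $f+P$ is not exceptional for almost every $P\in\mathcal P$.

Let $\mathbb J$ be the space of 2-jets at a point. Define the *excess* of a semialgebraic set $\Sigma\subseteq(\mathbb R^{n+m}\times\mathbb J)^\ell$, $\ell\le N$, to be $\dim\Sigma-\ell\dim\mathbb J$.

Elements of $\mathcal P$ interpolate arbitrary 2-jets at $\ell$ distinct points: multiply a quadratic by the cubes of affine functions vanishing at the other points. So the map that sends distinct points $z_1,\dots,z_\ell$ and $P\in\mathcal P$ to these points and the jets of $f+P$ at them is a submersion. If $\Sigma$ has negative excess, its preimage is a finite union of manifolds of dimension less than $\dim\mathcal P$. It therefore projects to a null subset of $\mathcal P$.

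We may thus discard finitely many configurations of negative excess. In the counts below, auxiliary variables are added and then projected out, which does not increase dimension. All $A_j$ are invertible, and $d$ denotes the number of the distinct pairs $(x_j,u_j)$ under consideration that have $u_j\in\partial U$.

**Case 1: a segment of $\ell=3n-1$ distinct pairs.** Such segments have excess at most $n+m\ell-d$. A line of costates contributes $n-1$ parameters, and (4) imposes $m\ell$ independent conditions on the $B_j$. Singular segments, together with their costate lines, therefore have excess at most $2n-1-d$.

Suppose that the rank on $T$ is at most $n-2$. A second costate line, taken modulo the first, adds $n-2$ parameters and $m(\ell-d)$ further conditions. The excess is then at most $3n-3-\ell<0$.

Suppose instead that the rank is $n-1$ and that $q_\psi$ vanishes on $T_0$. With all other data fixed, this is an affine condition on the tensors $C_j:=f_{uu}(x_j,u_j)$. They enter (5) through
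$$\sum_j\psi_{j+1}C_j(v_j,v_j), \tag{6}$$
which can be any diagonal quadratic form in $v$. Some $\dim T_0$ coordinates of $v$ are linearly independent on $T_0$, and then so are their squares. The condition thus has codimension at least $\dim T_0\ge\ell-d-n+1$. The excess is at most $3n-2-\ell<0$.

Hence we may assume that these segments are regular or folds.

**Case 2: a cycle of $\ell<3n-1$ distinct pairs, traversed $2n-1$ times.** Cycles have excess at most $m\ell-d$. Let $\Phi:=A_{\ell-1}\cdots A_0$. By the Cayley–Hamilton theorem, the range of $\partial_{\mathbf u}E_f$ is $\Phi$-invariant.

Suppose that the annihilator of this range has dimension $s\ge1$. Its choice adds $s(n-s)$ parameters, and its invariance imposes $s(n-s)$ conditions on $A_0$. Equation (4) imposes $sm\ell$ conditions on the $B_j$. The excess is at most $m\ell-d-sm\ell$. This is negative unless $s=1$ and $d=0$, in which case it is at most zero.

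In that remaining case, the costates at different visits to the same pair are proportional. We can therefore choose the $C_j$ so that (6) is a nondegenerate diagonal form on $T=\mathbb R^{m\ell(2n-1)}$. The subspace $T_0$ has codimension $n-1<\frac12\dim T$, so this form does not vanish on it. Thus the vanishing of $q_\psi$ on $T_0$ has codimension at least one, and the excess becomes negative. These segments, too, may be assumed regular or folds.

**Case 3: a trajectory with $V$ distinct states and $\ell\ge V+1$ distinct pairs.** Fix the pattern of coincidences. The states and inputs contribute at most $nV+m\ell$ parameters, and they prescribe $n\ell$ jet coordinates. A costate line adds $n-1$ parameters. Imposing (4) at one visit to each pair gives $m\ell$ conditions. The excess of singular configurations is at most $n(V-\ell)+n-1<0$. These trajectories may be assumed regular.

Now take any invertible trajectory of length $N$, with $V$ distinct states and $\ell$ distinct pairs. The number of steps at which a new pair leads to a previously visited state is $\ell-V+1$. If there are at least two such steps, Case 3 applies. If there are none, all states are distinct and Case 1 applies to a segment.

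If there is exactly one, the trajectory uses distinct pairs until it closes a cycle. It then follows this cycle, and if it leaves the cycle it visits only new states. Either Case 1 applies to the first or last part, or both parts have at most $3n-2$ steps. In the latter event the cycle is traversed at least $2n-1$ times, because $N\ge(2n+1)(3n-2)$, and Case 2 applies. Lemma 2 completes the proof. ∎

### C. Tight Trajectories

For the rest of this section, $f$ is nondegenerate on $\mathbb X$, with associated length $N$.

Write $x\Rightarrow y$ if a regular trajectory with all inputs in $\operatorname{int}U$ leads from $x$ to $y$. This trajectory may leave $\mathbb X$. By (1), every $g$ near $f$ then steers every point near $x$ to every point near $y$, along a nearby regular trajectory with interior inputs. In particular, the relation $\Rightarrow$ is open.

**Lemma 5.**

1. *If $x'\Rightarrow y'$, and invertible trajectories (possibly of length zero) lead from $x$ to $x'$ and from $y'$ to $y$, then $x\Rightarrow y$.*
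2. *Consider a fold from $a$ to $y$ and a fold from $y$ to $b$. Let $\nu$ and $\nu'$ be the values at $y$ of costates that orient them. If $\nu'$ is not a positive multiple of $\nu$, then $a\Rightarrow b$.*

*Proof.* For 1), move the inputs of the two outer trajectories slightly into $\operatorname{int}U$. The first then ends near $x'$. By invertibility, the second reaches $y$ from a point near $y'$. Join these two points using openness of $\Rightarrow$. The concatenation is regular because its last part is invertible.

For 2), choose $w$ with $\nu w>0>\nu'w$. By Lemma 3, there is an open ball whose points are reachable from $a$ in a fixed number of steps and are joined to $b$ by invertible trajectories. By Sard's theorem, some point of this ball is reached by a regular trajectory. Moving its inputs slightly into $\operatorname{int}U$ gives $a\Rightarrow z$ for some $z$ in the ball. Now apply 1). ∎

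A trajectory in $\mathbb X$ is *tight* if $x_0\not\Rightarrow x_k$. Let $\Theta_k$ be the set of singular tight trajectories of length $k$. It is compact. By Lemmas 2 and 5, segments of its elements are singular and tight.

Let $\theta\in\Theta_k$ with $k\ge2N$, and split it at an index in $[N;k-N]$. Both parts are folds. By Lemma 5, any orientation of one part agrees with any orientation of the other. So each part has exactly one orientation, and the two coincide.

We call the singular costate that orients the first $N$ steps the *canonical costate* of $\theta$. It is unique up to a positive factor, and Lemma 2 gives three properties.

- It orients every initial or final segment of length at least $N$.
- Once normalized, it depends continuously on $\theta\in\Theta_k$.
- It restricts to the canonical costate of each segment $[i;i+2N]$. Indeed, the latter orients $[i+N;i+2N]$ and hence $[i+N;k]$, whose orientation is unique.

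Many singular trajectories, with different costates, may pass through one state. The next lemma shows that one vector field nevertheless acts with the same sign on all long tight ones.

**Lemma 6.** *There are a smooth compactly supported $\eta:\mathbb R^n\to\mathbb R^n$ and an integer $K\ge2N$ such that, for all $k\ge K$, the canonical costate of every $\theta\in\Theta_k$ satisfies*
$$\sum_{j=1}^k\psi_j\,\eta(x_j)<0. \tag{7}$$

*Proof.* Let $\Theta_\infty\subseteq(\mathbb X\times U)^{\mathbb Z}$ be the set of two-sided trajectories whose finite segments are all singular and tight. It is compact and shift-invariant.

Let $\bar\theta$, with states $\bar x_i$, belong to a minimal nonempty closed invariant subset of $\Theta_\infty$. Forward and backward orbits are dense in a compact minimal set. Hence every $\bar x_i$ is a cluster point of $\bar x_j$ both as $j\to+\infty$ and as $j\to-\infty$. Put $y:=\bar x_0$, and let $\nu$ be the value at time $0$ of the canonical costate of the segment $[-N;N]$.

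We claim that if $\theta\in\Theta_{2N}$ and $x_j=y$, then the canonical costate $\psi_j$ of $\theta$ is a positive multiple of $\nu$. Suppose that it is not.

**Case 1: $j\le N$.** Apply Lemma 5 to the segment $[-N;0]$ of $\bar\theta$ and the segment $[j;2N]$ of $\theta$. This gives $\bar x_{-N}\Rightarrow x_{2N}$. By recurrence and openness, $\bar x_i\Rightarrow x_{2N}$ for some $i>0$. A trajectory in $\mathbb X$ leads from $x_0$ through $y$ to $\bar x_i$. Hence $x_0\Rightarrow x_{2N}$.

**Case 2: $j>N$.** The segment $[0;j]$ of $\theta$ and the segment $[0;N]$ of $\bar\theta$ give $x_0\Rightarrow\bar x_N$. Hence $x_0\Rightarrow\bar x_i$ for some $i<0$. A trajectory in $\mathbb X$ leads from $\bar x_i$ through $y$ to $x_{2N}$. Again $x_0\Rightarrow x_{2N}$.

Both cases contradict tightness, which proves the claim.

By compactness of $\Theta_{2N}$ and continuity of the canonical costate, there is an open ball $O$ centered at $y$ such that, along every element of $\Theta_{2N}$,
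$$\psi_j\nu^\top>0\quad\text{whenever }x_j\in O. \tag{8}$$
By restriction to segments, (8) holds on $\Theta_k$ for every $k\ge2N$.

The orbit closure of any element of $\Theta_\infty$ contains a minimal set. So every element visits one of the balls just constructed. By compactness, finitely many balls $O_1,\dots,O_s$ suffice. Let $\nu_1,\dots,\nu_s$ be the corresponding row vectors.

For some $K\ge2N$, every element of $\Theta_K$ visits $\bigcup_iO_i$ at an index in $[1;K]$. Otherwise, centering longer and longer trajectories that avoid this open set and passing to a limit would give an element of $\Theta_\infty$ that avoids it.

Choose smooth functions $\chi_i\ge0$ that are positive exactly on $O_i$, and set
$$\eta:=-\sum_i\chi_i\,\nu_i^\top.$$
By (8), every term of (7) is nonpositive and at least one is negative. If $\Theta_\infty$ is empty, the same limit argument shows that some $\Theta_K$ is empty, and we take $\eta=0$. ∎

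### D. Connecting Chains at Linear Cost

**Theorem 7 (Connecting lemma).** *Let $f$ be nondegenerate on the compact set $\mathbb X$. There are $\xi\in\mathcal F$, an open neighborhood $\mathcal O$ of $f$, an integer $K$, and $c,\tau_0>0$ with the following property. Let $g\in\mathcal O$ and $0<\tau\le\tau_0$, and let $x_0,\dots,x_k$ be a $c\tau$-chain of $g$ in $\mathbb X$ with $k\ge K$. Then every $x\in x_0+c\tau\mathbb B$ is joined to $x_k$ by a trajectory of $g+\tau\xi$.*

*For $k<2K$, these trajectories have uniformly bounded length and lie in a fixed compact set.*

*Proof.* Take $\eta$ and $K$ from Lemma 6. A longer chain can be cut into blocks with lengths in $[K;2K-1]$, so we only consider $k$ in this range.

Let $\mathcal T_k$ be the compact set of trajectories of $f$ of length $k$ in $\mathbb X$. Let $\mathbf u$ be the input of the chain, and put $\theta:=(x,\mathbf u)$. By compactness, $\theta$ lies in any prescribed neighborhood of $\mathcal T_k$ once $\mathcal O$ and $c\tau_0$ are small. Also $\|x_k-E_g(\theta)\|\le Lc\tau$ for a fixed constant $L$. It therefore suffices to find $c_1>0$ such that, for $\theta$ near $\mathcal T_k$,
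$$g+\tau\xi\ \text{ steers }x\text{ to every point of }E_g(\theta)+c_1\tau\mathbb B. \tag{9}$$

For a constant $\kappa>0$ chosen below, define
$$\xi(x,u):=\eta(f(x,u))+\kappa f_u(x,u)\,u. \tag{10}$$
For fixed $\kappa$, Taylor's formula gives
$$(g+\tau\xi)\big(x,(1-\kappa\tau)u\big)=g(x,u)+\tau\eta(f(x,u))+\tau\,o(1),$$
where $o(1)\to0$ uniformly on compact sets as $(g,\tau)\to(f,0)$. Put $\hat\theta:=(x,(1-\kappa\tau)\mathbf u)$. Iterating over $k$ steps yields
$$E_{g+\tau\xi}(\hat\theta)=E_g(\theta)+\tau w(\theta)+\tau\,o(1). \tag{11}$$
Here $w(\theta):=w_k$ is computed along the $f$-trajectory $\theta$ from
$$w_0=0,\qquad w_{j+1}=A_jw_j+\eta(x_{j+1}).$$
The function $w$ is continuous and independent of $\kappa$. Let $W$ bound its norm near the sets $\mathcal T_k$.

We assign to each $\theta^0\in\mathcal T_k$ a compact neighborhood in $\mathbb R^n\times U^k$, independent of $\kappa$, on which (9) holds for $(g,\tau)$ sufficiently near $(f,0)$.

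**Case 1: $\theta^0$ is not tight.** Its endpoints satisfy $\Rightarrow$. Every system near $f$ then joins all points near its initial state to all points near its final state. So (9) holds with $c_1=1$.

**Case 2: $\theta^0\in\Theta_k$.** By (4) and (7),
$$\psi_kw(\theta^0)=\sum_{j=1}^k\psi_j\eta(x_j)<0.$$
Lemma 3, applied to the direction $-w(\theta^0)$, provides a constant $c_0$ and an open neighborhood of $\theta^0$. Inside it, choose a compact neighborhood on which $\|w-w(\theta^0)\|\le c_0/4$.

For small $\tau$, Lemma 3 applies to $(g+\tau\xi,\hat\theta)$. It shows that $x$ can be steered to every point of
$$E_{g+\tau\xi}(\hat\theta)-\tau w(\theta^0)+c_0\tau\mathbb B.$$
By (11), the center of this ball is within $c_0\tau/2$ of $E_g(\theta)$. So (9) holds with $c_1=c_0/2$.

**Case 3: $\theta^0$ is tight and regular.** Choose a compact neighborhood inside one on which (1) holds, with constant $a$. By convexity,
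$$(1-\kappa\tau)\mathbf u+\kappa\tau\beta\mathbb B\subseteq U^k.$$
Hence $x$ can be steered to every point of $E_{g+\tau\xi}(\hat\theta)+a\kappa\beta\tau\mathbb B$. By (11), property (9) holds with $c_1=1$, provided that $a\kappa\beta\ge W+2$.

Cover the sets $\mathcal T_k$ by the interiors of finitely many of these neighborhoods. Next choose $\kappa$ large enough for the finitely many constants $a$. Finally shrink $\mathcal O$ and $\tau_0$. This proves (9). Finiteness of the cover gives the last assertion. ∎

## V. DOS Estimation

### A. Comparison of Inner and Outer Estimates

Theorem 7 shows that whatever can be achieved with the help of small errors can be achieved against them, after a perturbation of comparable size.

**Lemma 8.** *Let $f$ be nondegenerate on $\mathbb X$, and let $\mathcal B$ be bounded and open with $\overline{\mathcal B}\subseteq D_f$. With $\xi$ as in Theorem 7, there are an open neighborhood $\mathcal O$ of $f$ and $\gamma,\tau_0>0$ such that*
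$$D_g^+(\gamma\tau)\subseteq D^-_{g+\tau\xi}(\gamma\tau),\qquad g\in\mathcal O,\quad 0<\tau\le\tau_0. \tag{12}$$

*Proof.* Take the objects of Theorem 7. After shrinking $\mathcal O$ and $\tau_0$, there is $L\ge1$ such that small disturbances of size $\varepsilon$ move the endpoint of any connecting trajectory with $k<2K$ by at most $L\varepsilon$. Put $\gamma:=c/L$ and $\varepsilon:=\gamma\tau$.

Consider $\overline{\mathcal B}$ together with the points of $\mathbb X$ that $f$ steers into $\overline{\mathcal B}$ in fewer than $K$ steps. This is a compact subset of the open set $D_f$. Let $Y\subseteq D_f$ be a compact neighborhood of it. By compactness and Lemma 1, we may shrink $\mathcal O$ and $\tau_0$ so that:

- $\overline{\mathcal B}+c\tau\mathbb B\subseteq Y$;
- every $\varepsilon$-chain of $g$ in $\mathbb X$ that has length less than $K$ and ends in $\mathcal B$ starts in $Y$;
- $Y$ lies in one of the sets $S_j$ associated with $(g+\tau\xi,\varepsilon)$.

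This settles short chains.

Cut a longer chain into blocks with lengths in $[K;2K-1]$. Suppose that the disturbed system $g+\tau\xi$ is within $c\tau$ of the first state of a block. Apply the input that Theorem 7 provides for reaching the last state of that block. Whatever the disturbances, the system arrives within $L\varepsilon=c\tau$ of that state. Repeating this for each block brings the system into $Y$ in a bounded number of steps. ∎

### B. First-Order Robustness

**Theorem 9.** *Almost every $f\in\mathcal F$ has the following property. For every compact $\mathcal A$ satisfying Assumption 1, every target $\mathcal B$, and every window $\mathbb X$ satisfying Assumption 2, there is $C<\infty$ such that*
$$\Delta_f(\varepsilon)\le C\varepsilon\qquad\text{for all }\varepsilon>0. \tag{13}$$

*Proof.* **Step 1: a fixed pair $(\mathbb X,\mathcal B)$.** Define
$$\mathcal H:=\{g\in\mathcal F\mid g(\mathbb X,U)\cap D_g\subseteq\mathbb X\},\qquad
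\mathcal E:=\Big\{g\in\mathcal H\ \Big|\ \sup_{i\ge0}2^i\Delta_g(2^{-i})=\infty\Big\}.$$
By Lemma 1, $\mathcal H$ is closed and $\mathcal E$ is Borel. For $g\in\mathcal H$, trajectories from $\mathbb X$ to $\mathcal B$ stay in $\mathbb X$, so $D_g\cap\mathbb X=D_g^+(0)$.

Let $f$ satisfy the hypotheses of Lemma 8, with associated $\mathcal O,\xi,\gamma,\tau_0$. We show that $\mathcal E\cap\mathcal O$ meets every line $g_t:=g+t\xi$ in a null set.

Let $I$ be an open interval of length at most $\tau_0$ on which $g_t\in\mathcal O$, and put $J:=\{t\in I\mid g_t\in\mathcal H\}$. By (12), the sets $D_{g_t}\cap\mathbb X$ increase with $t\in J$. Their volume $\phi(t)$ therefore extends to a bounded nondecreasing function on $I$.

Almost every $t\in J$ is a density point of $J$ at which $\phi$ has a finite derivative. Fix such a $t$. For all small $\varepsilon$, there are $t_\pm\in J$ with
$$\varepsilon/\gamma\le\pm(t_\pm-t)\le2\varepsilon/\gamma.$$
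Two applications of (12) give
$$D_{g_{t_-}}\cap\mathbb X\subseteq D_{g_t}^-(\varepsilon),\qquad D_{g_t}^+(\varepsilon)\subseteq D_{g_{t_+}}\cap\mathbb X.$$
Hence
$$\Delta_{g_t}(\varepsilon)\le\phi(t_+)-\phi(t_-)=O(\varepsilon),$$
and $g_t\notin\mathcal E$. This proves that $\mathcal E\cap\mathcal O$ is shy.

Since $\mathcal F$ is separable and metrizable, countably many such sets $\mathcal O$ cover all systems that satisfy the hypotheses of Lemma 8. Thus, outside a shy set, every such system that belongs to $\mathcal H$ satisfies (13).

**Step 2: all targets and windows.** There are countably many pairs $(\mathbb X',\mathcal B')$ in which $\mathbb X'$ is a finite union of closed rational cubes and $\mathcal B'$ is a finite union of open rational balls. Remove the shy sets of Step 1 for all these pairs, and the shy set of Theorem 4.

Let $f$ be any remaining system, and let $\mathcal A,\mathcal B,\mathbb X$ be as in the statement. Choose a rational pair with $\mathcal A\subseteq\mathcal B'\subseteq\mathcal B$ and $\mathbb X'\supseteq\mathbb X$. By compactness, $\mathbb X'$ satisfies Assumption 2 if it lies in a small enough neighborhood of $\mathbb X$.

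For this pair, $f$ is nondegenerate on $\mathbb X'$, we have $\overline{\mathcal B'}\subseteq D_f=\mathcal D_{\mathcal A}$, and $f\in\mathcal H$. So (13) holds for $(\mathbb X',\mathcal B')$.

Passing from $(\mathbb X,\mathcal B)$ to $(\mathbb X',\mathcal B')$ can only shrink the inner estimate. It can only enlarge the outer estimate, because by (3) a chain in $\mathbb X$ that ends in $\mathcal B$ can be continued within $\mathbb X$ to $\mathcal B'$. Hence (13) holds for $(\mathbb X,\mathcal B)$. ∎

**Remark.** The proof only needs perturbations near the window. Fix a system $f_0$ and an open ball. Multiply the polynomials of Theorem 4 by a smooth function of $x$ that is positive on the ball and zero outside. Multiply $\xi$ by a cutoff that is supported in the ball and equals one near $\mathbb X$. The same proof then gives Theorem 9, for windows inside the ball, in the affine space of systems that agree with $f_0$ for $x$ outside the ball.

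From now on, let $L>0$ satisfy
$$\|f(x,u)-f(x',u')\|\le L(\|x-x'\|+\|u-u'\|)$$
on $\mathbb X\times U$. The order in (13) cannot be improved.

**Lemma 10.** *Under Assumptions 1 and 2, suppose that some ball $O\subseteq\mathbb X$ meets both $\mathcal D_{\mathcal A}$ and its complement in positive volume. Then there is $c>0$ such that $\Delta_f(\varepsilon)\ge c\varepsilon$ for all small $\varepsilon$.*

*Proof.* Each point of $\mathcal D_{\mathcal A}\cap\mathbb X$ has a successor in this set. So every point of $\mathbb X$ at distance less than $\varepsilon/L$ from this set lies in $D_f^+(\varepsilon)$. On $O$, define
$$\zeta:=\min\big\{1,\ L\operatorname{dist}(\cdot,\mathcal D_{\mathcal A}\cap\mathbb X)/\varepsilon\big\}.$$
This function equals $0$ on $\mathcal D_{\mathcal A}$ and $1$ outside $D_f^+(\varepsilon)$. Hence
$$\int_O\|\nabla\zeta\|\le L\Delta_f(\varepsilon)/\varepsilon.$$
If $\Delta_f(\varepsilon)\ge\frac12\operatorname{vol}(O\setminus\mathcal D_{\mathcal A})$, there is nothing to prove. Otherwise, $\zeta$ takes each of the values $0$ and $1$ on a set whose volume is bounded below independently of $\varepsilon$. The Poincaré inequality then bounds the integral from below. ∎

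### C. Certified Estimates and Stabilizing Control

We use a standard grid iteration, as in [3], [4]. Partition $\mathbb X$ into $O(h^{-n})$ Borel cells $Q$ of diameter at most $h$, and choose a point $x_Q$ in each. Let $U_h\subseteq U$ be an $h$-net with $O(h^{-m})$ points.

Initialize two sets $\underline D_h$ and $\overline D_h$ as the union of the cells that meet $\mathcal B$. Then apply the following rules until no cell can be added.

- Add $Q$ to $\underline D_h$ if $f(x_Q,u)+Lh\mathbb B\subseteq\underline D_h$ for some $u\in U_h$, and store this input with $Q$.
- Add $Q$ to $\overline D_h$ if $f(x_Q,u)+2Lh\mathbb B$ meets $\overline D_h$ for some $u\in U_h$.

This requires $O(h^{-n-m})$ evaluations of $f$. The perturbation $\xi$ is used only in the analysis.

**Theorem 11.** *For almost every $f$, and for all $\mathcal A,\mathcal B,\mathbb X$ as in Theorem 9, there is $C<\infty$ such that the following hold for small $h,\varepsilon$ and large $R$.*

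1. *We have*
$$\underline D_h\subseteq\mathcal D_{\mathcal A}\cap\mathbb X\subseteq\overline D_h,\qquad \operatorname{vol}(\overline D_h\setminus\underline D_h)\le Ch.$$
*The stored inputs steer every point of $\underline D_h$ into $\mathcal A+r\mathbb B$ in at most $Ch^{-n}$ steps, without leaving $\mathbb X$.*
2. *Let $\hat f$ be a continuous model with $\|\hat f-f\|\le\varepsilon$ on $\mathbb X\times U$. The set of states that $\hat f$ steers into $\mathcal B$ within $\mathbb X$ differs from $\mathcal D_{\mathcal A}\cap\mathbb X$ by a set of volume at most $C\varepsilon$.*
3. *Let $\mathcal V(X):=\sum_{k\ge0}\min_{F^k(X)}\alpha$ be the value function of [1], where $\alpha$ is continuous and $0\le\alpha\le\overline\alpha\operatorname{dist}(\cdot,\mathcal A)^{\bar p}$ with $\bar p\ge p$. Then, with $C$ depending also on $\alpha$,*
$$\operatorname{vol}\{x\in\mathcal D_{\mathcal A}\cap\mathbb X\mid\mathcal V(\{x\})>R\}\le CR^{-1/n}.$$

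*Proof.* By (3) and compactness, for small $\varepsilon$ we have
$$f(x,u)+\varepsilon\mathbb B\subseteq\mathbb X\quad\text{whenever }x\in\mathbb X,\ u\in U,\ f(x,u)\in\mathcal D_{\mathcal A}. \tag{14}$$

For $h\le r/2$, the initial cells lie in $\mathcal A+r\mathbb B$. A stored input sends its whole cell into cells added earlier. This proves that $\underline D_h\subseteq\mathcal D_{\mathcal A}$ and gives the bound on the number of steps. A trajectory from $\mathbb X$ to $\mathcal B$ stays in $\mathbb X$, and backward induction along it shows that its cells enter $\overline D_h$.

Now take $\varepsilon=3Lh$. The initial cells lie in $D_f^+(0)$. If $Q$ is added to $\overline D_h$, then every $x\in Q$ has a successor within $\varepsilon$ of an earlier cell. Hence $\overline D_h\subseteq D_f^+(\varepsilon)$.

Next we show by induction that $S_k\cap\mathbb X\subseteq\underline D_h$. This is clear for $k=0$. Suppose that $x\in Q$ and $f(x,u)+\varepsilon\mathbb B\subseteq S_k$. By (14) and the induction hypothesis, this ball lies in $\underline D_h$. It contains $f(x_Q,u')+Lh\mathbb B$, where $u'\in U_h$ is within $h$ of $u$. So $Q\subseteq\underline D_h$.

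It follows that $\operatorname{vol}(\overline D_h\setminus\underline D_h)\le\Delta_f(3Lh)$, and Theorem 9 proves 1).

By (14), both sets in 2) lie between $D_f^-(\varepsilon)\cap\mathbb X$ and $D_f^+(\varepsilon)$. So 2) also follows from Theorem 9.

For 3), note that $\mathcal V(\{x\})\le\sum_k\alpha(x_k)$ along any trajectory from $x$. Using the stored inputs and then Assumption 1 gives $\mathcal V(\{x\})\le C'h^{-n}$ on $\underline D_h$. Choose $h=(C'/R)^{1/n}$ and apply 1). ∎

## VI. Examples

### A. A Singular Boundary Point

Let $f(x,u)=2x+u^2-1$, $U=[-1,1]$, and $\mathcal A=\{1/2\}$. The successors of $x$ fill the interval $[2x-1,2x]$, so $\mathcal D_{\mathcal A}=(0,1)$.

The constant trajectory $x=1$, $u=0$ is a tight fold. No enlargement of $U$ makes $x=1$ stabilizable, although $\varepsilon$-chains lead from $1$ to $\mathcal A$ for every $\varepsilon>0$. Thus scaling the input set, as in [8], does not suffice for Theorem 7. The term $\eta$ in (10) is needed.

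### B. A Fixed Plant with a Variable Input Bound

Consider the family
$$f_\rho(x,u)=f_0(x)+\rho\,G(x)u,\qquad\rho>0.$$
Suppose that all its invertible trajectories of some fixed length are regular. Both benchmark systems of [1] have this property, with length $n$, because the input propagates through a chain of integrators.

For such a family we may take $\eta=0$. Then $\xi$ is a multiple of $G(x)u$, so the family lies on one of the lines in Step 1 of the proof of Theorem 9. That proof therefore gives the conclusions of Theorems 9 and 11 for Lebesgue-almost every input bound $\rho$, with no change to $f_0$ or $G$. Assumptions 1 and 2 must still be checked for the chosen set and window.

## VII. Conclusion

We proved that, on a compact set where the state Jacobian is invertible, almost every smooth discrete-time control system admits one perturbation direction that connects all long chains at linear cost. Under Assumptions 1 and 2, this gives the optimal order $O(\varepsilon)$ for the uncertain volume of the DOS, and first-order certified estimates on a grid. Neither full actuation nor hyperbolicity is assumed.

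The constants are not explicit, and we give no test for deciding whether a particular system satisfies (13). The computed volume of $\overline D_h\setminus\underline D_h$ is, however, a valid error bound whenever Assumptions 1 and 2 hold. The grid size remains exponential in the dimension, and the exponent $1/n$ in Theorem 11 is not claimed to be sharp. Noninvertible dynamics, active state constraints, and attainment of the first-order rate by trained neural certificates are not treated here.
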